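\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title[Elementary proofs for sliced Wasserstein distances]{Elementary proofs of the central limit theorems for the Sliced and the max-Sliced 1-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Slicing compares probability measures on $\R^d$ through their one-dimensional projections. Xu and Huang proved two limit theorems in this setting. For the Sliced 1-Wasserstein distance they showed that $\int_0^\infty\sqrt{P(\|X\|>t)}\,dt<\infty$ is necessary and sufficient, and for the max-Sliced 1-Wasserstein distance they obtained a Donsker theorem under a moment of order $4+\delta$. We prove both theorems by truncating a series and applying the finite-dimensional central limit theorem. The proofs use no entropy bound, no chaining and no central limit theorem in infinite dimensions. They also strengthen the second theorem: the same integral condition is necessary and sufficient in the max-Sliced case.
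\end{abstract}

\maketitle

\section{Introduction}
The Wasserstein distance between a high-dimensional law and its empirical measure typically tends to zero very slowly. Its Sliced and max-Sliced versions, which take the average and the maximum over one-dimensional projections, can decay like $n^{-1/2}$ in every dimension. To use them for inference one needs their limit distributions.

For the distances of order one, these limits are the two main results of Xu and Huang \cite[Theorems 1 and 2]{XH}. Their first proof rests on the central limit theorem in $L^1$ and on inequalities of Hoffmann-J{\o}rgensen and Montgomery-Smith. Their second constructs brackets for a class of Lipschitz functions and applies the bracketing central limit theorem. In this paper we show that all of these tools can be avoided.

\subsection{Contributions}
\begin{itemize}
\item We prove the theorem for the Sliced distance in full (Theorem \ref{thm:sw}). Sufficiency comes from Parseval's identity in $L^2(\mu)$, and necessity from comparing a first and a second moment.
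\item We prove the theorem for the max-Sliced distance from an absolutely convergent Fourier series and Khintchine's inequality (Theorem \ref{thm:msw}). The argument replaces the moment of order $4+\delta$ by the exact condition, which holds whenever a moment of order greater than $2$ is finite.
\end{itemize}

\subsection{Related works}
On the real line, Theorem \ref{thm:sw} is due to del Barrio, Gin\'e and Matr\'an \cite{BGM}, and the laws for which the Lipschitz class is Donsker were characterized by Gin\'e and Zinn \cite{GZ}.

In higher dimensions, the closest works are \cite{XH} and the concurrent paper of Goldfeld, Kato, Rioux and Sadhu \cite{GKRS}, which also treats the max-Sliced distance by entropy estimates. Boedihardjo \cite{Bo} bounded the expected max-Sliced distance by a dimension-free multiple of $n^{-1/2}$ under a moment of order $2+\delta$, using majorizing measures. Han, Rush and Wiesel \cite{HRW} obtained this rate up to logarithms from Vapnik--Chervonenkis bounds for half-spaces. We have not found the exact condition of Theorem \ref{thm:msw} for $d\ge2$ in the literature.

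The devices that we combine are known. Finite-dimensional approximation is a standard route to limit theorems in Banach spaces \cite[Chapter 10]{LT}, and the Gaussian series that we use is the usual construction of the isonormal process. The moment comparison is the Paley--Zygmund argument. Recovering the tail of $\|X\|$ from finitely many directions is an idea of \cite{XH}. Lemma \ref{lem:fourier} joins Bernstein's observation that Lipschitz functions have absolutely convergent Fourier series to a cutoff argument from the theory of Barron's classes \cite{Ba}; compare Siegel and Xu \cite[Lemma 2]{SX}, where the lattice of frequencies is shifted according to the function. Bounding a process by placing its index set in the convex hull of a null sequence is familiar from Talagrand \cite{Ta}, and summing over a partition of the sample space from van der Vaart \cite{vdV}. Bobkov and Ledoux \cite{BL} used Fourier series to simplify the proof of another theorem on empirical transport.

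\subsection{Notations}
Throughout, $X,X_1,X_2,\dots$ are independent with law $\mu$ on $\R^d$, and $\|\cdot\|$ is the Euclidean norm. We put
\[
\mu_n=\frac1n\sum_{l=1}^n\delta_{X_l},\qquad
\G_nf=\sqrt n\int f\,d(\mu_n-\mu),\qquad
\Lambda_{2,1}(X)=\int_0^\infty\sqrt{P(\|X\|>t)}\,dt .
\]
The uniform probability on $S^{d-1}$ is $\sigma$, its product with Lebesgue measure on $\R$ is $\lambda$, and $\|\cdot\|_1$ is the norm of $L^1=L^1(S^{d-1}\times\R,\lambda)$. The space $\ell^\infty(\cF)$ of bounded real functions on a set $\cF$ carries the supremum norm $\|\cdot\|_\cF$. A class $\cF\subset L^2(\mu)$ is \emph{$\mu$-Donsker} if $\G_n$ converges in law in $\ell^\infty(\cF)$ to a tight limit. Variables $\xi_n$ with values in $[0,\infty]$ are \emph{stochastically bounded} if $\sup_nP(\xi_n>M)\to0$ as $M\to\infty$.

\section{Background}
\subsection{The Two Distances}
Let $F(\theta,t)=\mu\{x:\theta^Tx\le t\}$, define $F_n$ likewise from $\mu_n$, and set $Z_n=\sqrt n(F_n-F)$. On the line, $W_1$ is the integral of the absolute difference of the distribution functions. The Sliced and max-Sliced distances are therefore given by
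\begin{equation}\label{eq:def}
\sqrt n\,SW_1(\mu_n,\mu)=\|Z_n\|_1,\qquad
\sqrt n\,MSW_1(\mu_n,\mu)=\sup_{\theta\in S^{d-1}}\int_\R|Z_n(\theta,t)|\,dt,
\end{equation}
where the value $+\infty$ is allowed. From now on,
\[
\cF=\{x\mapsto g(\theta^Tx):\ \theta\in S^{d-1},\ g:\R\to\R\text{ is 1-Lipschitz},\ g(0)=0\}.
\]
If $\E\|X\|<\infty$, Kantorovich--Rubinstein duality in each direction gives
\begin{equation}\label{eq:dual}
\sqrt n\,MSW_1(\mu_n,\mu)=\|\G_n\|_\cF .
\end{equation}

\subsection{Tools from Probability}
Let $\varepsilon_l$ be independent uniform signs, independent of the sample. We use two textbook inequalities. The first is symmetrization \cite[Lemma 2.3.1]{VW}: for a countable, uniformly bounded family of measurable complex functions $u$,
\begin{equation}\label{eq:sym}
\E\sup_u|\G_nu|\le2\,\E\sup_u\Big|\frac1{\sqrt n}\sum_{l=1}^n\varepsilon_lu(X_l)\Big|.
\end{equation}
The second is Khintchine's inequality \cite[Lemma 4.1]{LT}: for $2\le p<\infty$ there is $\kappa_p$ such that, for all $n$ and all complex $z_1,\dots,z_n$,
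\begin{equation}\label{eq:kh}
\Big(\E\Big|\sum_l\varepsilon_lz_l\Big|^p\Big)^{1/p}\le\kappa_p\Big(\sum_l|z_l|^2\Big)^{1/2}.
\end{equation}
Both limit theorems will be deduced from the following standard lemma.

\begin{lemma}\label{lem:approx}
Let $U_n$, $U_{n,N}$ and $V_N$ be Borel random elements of a separable Banach space. Suppose that $U_{n,N}\xrightarrow{d}V_N$ as $n\to\infty$ for each $N$, and that $\delta_N:=\sup_n\E\|U_n-U_{n,N}\|\to0$. Then $(U_n)$ and $(V_N)$ converge in law to the same tight limit.
\end{lemma}

\section{Central Limit Theorem for the Sliced Distance}
The first result is \cite[Theorem 1]{XH}. No moment of $\mu$ is assumed in advance.

\begin{theorem}\label{thm:sw}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda_{2,1}(X)<\infty$;
\item[(ii)] $Z_n$ converges in law in $L^1$ to a centered Gaussian process $B_\mu$ with
\[
\E[B_\mu(\theta,t)B_\mu(\eta,u)]=\operatorname{Cov}\big(I_{\{\theta^TX\le t\}},I_{\{\eta^TX\le u\}}\big);
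\]
\item[(iii)] the sequence $\|Z_n\|_1=\sqrt n\,SW_1(\mu_n,\mu)$ is stochastically bounded.
\end{enumerate}
In that case $\sqrt n\,SW_1(\mu_n,\mu)\xrightarrow{d}\|B_\mu\|_1$.
\end{theorem}

The proof rests on the fact that the variance of $\G_nh$ does not depend on $n$. When we expand indicators in an orthonormal basis of $L^2(\mu)$, the bound on the truncation error is thus automatically uniform in $n$.

\section{Central Limit Theorem for the Max-Sliced Distance}
To control a supremum over $\cF$, we expand all its members in one sequence of functions whose sizes decay at a polynomial rate. For $m\in\Z^d$ let
\[
w_m=(1+\|m\|)^{-1/4}.
\]

\begin{lemma}\label{lem:fourier}
There is a constant $K$, depending only on $d$, such that each $f\in\cF$ has an expansion
\[
f(x)=\sum_{m\in\Z^d}c_m(f)\,w_me^{\ii m^Tx}\quad(\|x\|\le1),\qquad\text{with}\quad\sum_{m\in\Z^d}|c_m(f)|\le K.
\]
\end{lemma}

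On the unit ball, this replaces the supremum over $\cF$ by a supremum over $m$. The latter can be bounded by an $\ell^p$ norm, because $\sum_m w_m^p<\infty$ for large $p$. Rescaling to dyadic shells gives the second result.

\begin{theorem}\label{thm:msw}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda_{2,1}(X)<\infty$;
\item[(ii)] $\cF$ is $\mu$-Donsker;
\item[(iii)] the sequence $\sqrt n\,MSW_1(\mu_n,\mu)$ is stochastically bounded.
\end{enumerate}
In that case $\sqrt n\,MSW_1(\mu_n,\mu)\xrightarrow{d}\|G_\mu\|_\cF$, where $G_\mu$ is a tight centered Gaussian process on $\cF$ with $\E[G_\mu(f)G_\mu(h)]=\operatorname{Cov}(f(X),h(X))$.
\end{theorem}

\begin{remark}
If $\E\|X\|^q<\infty$ for some $q>2$, then $\sqrt{P(\|X\|>t)}=O(t^{-q/2})$, so (i) holds. The case $q=4+\delta$ is \cite[Theorem 2]{XH}.
\end{remark}

\begin{corollary}\label{cor:rate}
There is $C_d$, depending only on $d$, such that for all $\mu$ and $n$,
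\[
\E[MSW_1(\mu_n,\mu)]\le C_d\,\Lambda_{2,1}(X)/\sqrt n .
\]
\end{corollary}

\section{Concluding Remarks}
The two distances obey a limit theorem at rate $\sqrt n$ for exactly the same laws, and in both cases the theorem reduces to the central limit theorem in finite dimensions. Our constant $C_d$ grows with the dimension. Thus Corollary \ref{cor:rate} has a weaker hypothesis than the bound of \cite{Bo}, but does not recover its dimension-free constant.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:approx}}
\begin{proof}
Let $\beta(U,V)$ be the supremum of $|\E\varphi(U)-\E\varphi(V)|$ over 1-Lipschitz functions $\varphi$ bounded by $1$. On a complete separable space, $\beta$ is a complete metric for convergence in law, and every law is tight \cite[Chapter 11]{Du}. Since $\beta(U_n,U_{n,N})\le\delta_N$, we have $\limsup_n\beta(U_n,V_N)\le\delta_N$ for every $N$. So the laws of the $U_n$ form a Cauchy sequence, and its limit is within $\delta_N$ of the law of $V_N$.
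\end{proof}

\subsection{Proof of Theorem \ref{thm:sw}}
\begin{proof}
Let $h_{\theta,t}(x)=I_{\{\theta^Tx\le t\}}-F(\theta,t)$ and $s=\sqrt{F(1-F)}$. Then $Z_n(\theta,t)=\G_nh_{\theta,t}$ and $\E Z_n^2=s^2$.

\medskip
\noindent\textbf{Step 1: (i) implies (ii).}
Since $s(\theta,t)^2\le P(\|X\|\ge|t|)$, we have $\int s\,d\lambda\le2\Lambda_{2,1}(X)<\infty$. Take an orthonormal basis $(e_k)$, finite or countable, of the real mean-zero functions in $L^2(\mu)$, and put $a_k(\theta,t)=\int h_{\theta,t}e_k\,d\mu$. Parseval's identity gives $\sum_ka_k^2=s^2$, so $a_k\in L^1$. With independent standard normal variables $\gamma_k$, define
\[
Z_{n,N}=\sum_{k\le N}(\G_ne_k)\,a_k,\qquad B_N=\sum_{k\le N}\gamma_ka_k .
\]
By the finite-dimensional central limit theorem, $Z_{n,N}\xrightarrow{d}B_N$ in $L^1$.

At each $(\theta,t)$, the sequence $B_N$ converges almost surely and in mean square. Let $B_\mu$ be its limit, set to zero where it diverges. This is a jointly measurable centered Gaussian process, and by Parseval's identity it has the stated covariance. Because $\E(\G_nh)^2=\int h^2d\mu$ for mean-zero $h$, at each $(\theta,t)$ we have
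\[
\E(Z_n-Z_{n,N})^2=\sum_{k>N}a_k^2=\E(B_\mu-B_N)^2 .
\]
Hence both $\E\|Z_n-Z_{n,N}\|_1$ and $\E\|B_\mu-B_N\|_1$ are at most $\int(\sum_{k>N}a_k^2)^{1/2}d\lambda$. In particular $Z_n$ and $B_\mu$ lie in $L^1$ almost surely. The bound does not depend on $n$, and it tends to $0$ as $N\to\infty$ because the integrand decreases to $0$ and is dominated by $s$. Lemma \ref{lem:approx} gives $Z_n\xrightarrow{d}B_\mu$.

\medskip
\noindent\textbf{Step 2: (ii) implies (iii).}
The norm is continuous, so $\|Z_n\|_1\xrightarrow{d}\|B_\mu\|_1$.

\medskip
\noindent\textbf{Step 3: (iii) implies (i).}
Choose $M$ with $P(\|Z_n\|_1>M)\le1/4$ for all $n$. Fix $R>0$ and put
\[
\xi_n=\int_{|t|\le R}|Z_n|\,d\lambda,\qquad v=\int_{|t|\le R}s\,d\lambda<\infty .
\]
Minkowski's inequality gives $\E\xi_n^2\le v^2$. By Cauchy--Schwarz,
\[
\E\xi_n\le M+\E[\xi_nI_{\{\xi_n>M\}}]\le M+v/2 .
\]
On the other hand, at each $(\theta,t)$ we have $Z_n\xrightarrow{d}N(0,s^2)$, and so $\liminf_n\E|Z_n|\ge\sqrt{2/\pi}\,s\ge3s/4$. Fatou's lemma yields $\liminf_n\E\xi_n\ge3v/4$. Thus $v\le4M$ for every $R$, and $\int s\,d\lambda<\infty$.

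It follows that $\int_\R s(\theta,t)\,dt<\infty$ for $\sigma$-almost every $\theta$. Proper subspaces are $\sigma$-null, so these directions contain a basis $\theta_1,\dots,\theta_d$ of $\R^d$. Choose $c>0$ with $c\|x\|\le\max_k|\theta_k^Tx|$ for all $x$. For all large $t$ we have $F(\theta_k,-t)\le1/2\le F(\theta_k,t)$ for each $k$, whence
\[
P(c\|X\|>t)\le\sum_{k=1}^d\big[1-F(\theta_k,t)+F(\theta_k,-t)\big]
\le2\Big(\sum_{k=1}^d\big[s(\theta_k,t)+s(\theta_k,-t)\big]\Big)^2 .
\]
Taking square roots and integrating in $t$ proves (i).
\end{proof}

\subsection{Proof of Lemma \ref{lem:fourier}}
\begin{proof}
Write $f(x)=g(\theta^Tx)$. Only the values of $g$ on $[-1,1]$ matter. By interpolating linearly from $g(1)$ to $g(-1)$ on $[1,2\pi-1]$, we may take $g$ to be $2\pi$-periodic, 1-Lipschitz and bounded by $1$. Parseval's identity for $g$ and $g'$ gives $\sum_{k\in\Z}(1+k^2)|\hat g(k)|^2\le2$. By Cauchy--Schwarz,
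\[
\sum_k(1+|k|)^{1/4}|\hat g(k)|\le K_1:=\Big(2\sum_k\frac{(1+|k|)^{1/2}}{1+k^2}\Big)^{1/2}<\infty .
\]
In particular $f(x)=\sum_k\hat g(k)e^{\ii k\theta^Tx}$ for $\|x\|\le1$.

It remains to move the frequencies $k\theta$ to the lattice. Fix a smooth function $\chi$, compactly supported in $(-\pi,\pi)^d$ and equal to $1$ on the unit ball. Its Fourier transform $\psi(y)=(2\pi)^{-d}\int\chi(x)e^{-\ii y^Tx}dx$ decays faster than any power of $\|y\|$. For $y\in\R^d$, the Fourier series of $\chi(x)e^{\ii y^Tx}$ on $[-\pi,\pi]^d$ gives
\[
e^{\ii y^Tx}=\sum_{m\in\Z^d}\psi(m-y)e^{\ii m^Tx}\qquad(\|x\|\le1).
\]
The decay of $\psi$ and the inequality $1+\|m\|\le(1+\|y\|)(1+\|m-y\|)$ show that
\[
\sum_mw_m^{-1}|\psi(m-y)|\le K_2(1+\|y\|)^{1/4},
\]
with $K_2$ independent of $y$. Substitute $y=k\theta$. The resulting double series converges absolutely, and the lemma holds with $c_m(f)=w_m^{-1}\sum_k\hat g(k)\psi(m-k\theta)$ and $K=K_1K_2$.
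\end{proof}

\subsection{Proof of Theorem \ref{thm:msw}}
\begin{proof}
If (ii) holds, the finite-dimensional central limit theorem identifies the limit of $\G_n$ as $G_\mu$. Then \eqref{eq:dual} and continuity of the norm give the stated limit law, and hence (iii). Since $SW_1\le MSW_1$ by \eqref{eq:def}, Theorem \ref{thm:sw} shows that (iii) implies (i). We now assume (i) and prove (ii).

\medskip
\noindent\textbf{Step 1: Expansion.}
Let $A_0=\{\|x\|\le1\}$ and $A_j=\{2^{j-1}<\|x\|\le2^j\}$ for $j\ge1$, and put $b_j=2^j\sqrt{\mu(A_j)}$. For $j\ge1$ we have $b_j\le4\int_{2^{j-2}}^{2^{j-1}}\sqrt{P(\|X\|>t)}\,dt$, so
\begin{equation}\label{eq:shell}
\sum_{j\ge0}b_j\le1+4\Lambda_{2,1}(X)<\infty .
\end{equation}
In particular $\E\|X\|^2\le\sum_jb_j^2<\infty$, and $\cF\subset L^2(\mu)$.

If $f\in\cF$, then $f_j(x)=2^{-j}f(2^jx)$ is also in $\cF$. Applying Lemma \ref{lem:fourier} to each $f_j$ gives, on all of $\R^d$,
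\[
f=\sum_{j,m}c_m(f_j)\,u_{jm},\qquad u_{jm}(x)=2^jw_m\,e^{\ii2^{-j}m^Tx}I_{A_j}(x).
\]
The absolute values of the terms sum to at most $K(1+2\|x\|)$, so we may apply $\G_n$ term by term. Define the finite sum
\[
\G_{n,N}f=\operatorname{Re}\sum_{j+\|m\|\le N}c_m(f_j)\,\G_nu_{jm}.
\]
Since $\sum_m|c_m(f_j)|\le K$ for each $j$,
\begin{equation}\label{eq:rem}
\|\G_n-\G_{n,N}\|_\cF\le K\sum_{j\ge0}\ \sup_{\|m\|>N-j}|\G_nu_{jm}| .
\end{equation}

\medskip
\noindent\textbf{Step 2: The remainder.}
Let $p=8d$, and for $r\in\R$ let $\tau(r)=(\sum_{\|m\|>r}w_m^p)^{1/p}$. As $w_m^p=(1+\|m\|)^{-2d}$ is summable over $\Z^d$, the function $\tau$ is bounded and tends to $0$ as $r\to\infty$. Put $S_{jm}=n^{-1/2}\sum_{l\le n}\varepsilon_lu_{jm}(X_l)$, and let $\E_\varepsilon$ denote expectation over the signs alone. Since $|u_{jm}|=2^jw_mI_{A_j}$, Jensen's inequality and \eqref{eq:kh} give
\[
\E_\varepsilon\sup_{\|m\|>r}|S_{jm}|
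\le\Big(\sum_{\|m\|>r}\E_\varepsilon|S_{jm}|^p\Big)^{1/p}
\le\kappa_p\,\tau(r)\,2^j\sqrt{\mu_n(A_j)} .
\]
Also $\E\sqrt{\mu_n(A_j)}\le\sqrt{\mu(A_j)}$. With \eqref{eq:sym} and \eqref{eq:rem} we obtain
\begin{equation}\label{eq:main}
\sup_n\E\|\G_n-\G_{n,N}\|_\cF\le2K\kappa_p\sum_{j\ge0}\tau(N-j)\,b_j .
\end{equation}
The right side tends to $0$ as $N\to\infty$, by \eqref{eq:shell} and dominated convergence.

\medskip
\noindent\textbf{Step 3: Measurability and conclusion.}
Let $H\subset\ell^\infty(\cF)$ be the closed linear span of the real and imaginary parts of the countably many bounded functions $f\mapsto c_m(f_j)$. It is a separable Banach space. Each $\G_{n,N}$ is the image in $H$ of the finite vector $(\G_nu_{jm})_{j+\|m\|\le N}$ under a real-linear map that does not depend on $n$. So $\G_{n,N}$ converges in law as $n\to\infty$, by the finite-dimensional central limit theorem.

For a fixed sample, the $j$-th supremum in \eqref{eq:rem} is at most $\sqrt n\,\tau(N-j)\,2^j(\mu_n+\mu)(A_j)$. Hence the right side of \eqref{eq:rem} tends to $0$ as $N\to\infty$, again by dominated convergence. Thus $\G_n$ is a pointwise limit of the $\G_{n,N}$ and is itself a Borel random element of $H$. By \eqref{eq:main} and Lemma \ref{lem:approx}, it converges in law to a tight limit in $H$, and therefore in $\ell^\infty(\cF)$.
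\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}
\begin{proof}
We may assume $\Lambda_{2,1}(X)<\infty$. Take $N=-1$ in \eqref{eq:main}, so that $\G_{n,N}=0$. With \eqref{eq:dual} and \eqref{eq:shell} this gives
\[
\sqrt n\,\E[MSW_1(\mu_n,\mu)]\le2K\kappa_p\,\tau(-1)\big(1+4\Lambda_{2,1}(X)\big).
\]
Apply this bound to $aX$, divide by $a$, and let $a\to\infty$.
\end{proof}

\end{document}
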